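# How Much Evidence Is Needed to Measure Uncertainty in the Dempster-Shafer Theory?

Claude

*Autonomous unpublished manuscript*

## Abstract

The uncertainty measure $AU$ is to be estimated from independent set-valued observations on a frame with $N$ elements. For the Shannon entropy, which $AU$ extends, order $N/\ln N$ observations suffice. I show that this is false for $AU$. For every $\gamma>0$ there is a fixed accuracy at which $N/(\ln N)^\gamma$ observations cannot even tell whether the uncertainty is maximal. Nevertheless, $o(N)$ observations suffice at every fixed accuracy, with no restriction on the focal elements.

## 1 Introduction.

The measure $AU$ [6] was introduced to play the role of the Shannon entropy in the Dempster-Shafer Theory. Harmanec [5] proved that it is the smallest measure satisfying a natural list of requirements. It can be computed in polynomial time once the belief function is known [18].

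The Shannon entropy, however, can be measured even when the distribution is not known. On $N$ elements, accuracy $\varepsilon$ takes order $N/(\varepsilon\ln N)+(\ln N)^2/\varepsilon^2$ observations, far fewer than are needed to learn the distribution [17, 19, 7]. To test whether the entropy is maximal takes only order $\sqrt N$ observations for fixed $\varepsilon$ [14]. The Hartley entropy, the other special case of $AU$, is read off from a single observed set.

Does their common generalization share this economy? I have not found the question in the literature. The answer has two parts.

* Testing whether $AU$ is maximal or smaller by $\varepsilon$ requires at least $cN/(\ln N)^{C\varepsilon^{1/107}}$ observations (Theorem 5). So no fixed power of the logarithm is saved at all accuracies. A linear number of observations is needed already for $\varepsilon=(\ln\ln N)^{-107}$, where the Shannon entropy needs only $N/(\ln N)^{1-o(1)}$.
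* For every fixed $\varepsilon$, $o(N)$ observations suffice to estimate $AU$ (Theorem 10).

The best earlier lower bound known to me is the one inherited from the Shannon entropy, and I know of no earlier sublinear upper bound. The closest result on a related problem is that estimating the matching number of a graph with $e$ edges needs $e^{1-o(1)}$ random edges [9]. That bound does not resolve logarithmic factors.

The lower bound starts from moment matching, as in [17, 19]. It repeatedly strengthens this with a graph having many large, almost induced matchings, in the spirit of [15, 2]. The upper bound combines the least-loaded rule [8] with extrapolation in the sample size, an idea of Good and Toulmin [4], and with a container argument in the spirit of [10].

## 2 Notation and Basic Definitions.

Let $X$ be a frame with $N$ elements and $m$ a basic probability assignment on $X$. An *observation* is a random set $S$ with $\Pr(S=A)=m(A)$, so that $Bel(T)=\Pr(S\subseteq T)$. The value $AU(m)$ is the largest Shannon entropy of a distribution $p$ with $p(T)\ge Bel(T)$ for all $T$. I use natural logarithms, which only rescales $\varepsilon$.

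**Definition 1** *Let $n_{\rm est}(N,\varepsilon)$ be the least number of independent observations from which $AU(m)$ can be estimated within $\varepsilon$, with probability at least $2/3$, for every $m$. Let $n_{\rm test}(N,\varepsilon)$ be the least number from which $AU(m)=\ln N$ can be distinguished from $AU(m)\le\ln N-\varepsilon$ with that probability.*

Clearly $n_{\rm est}(N,\varepsilon)\ge n_{\rm test}(N,3\varepsilon)$. By [5, Corollary 4 and Theorem 7], the equality $AU(m)=\ln N$ means that every measure satisfying Harmanec's requirements is maximal at $m$.

It is convenient to allow random sets that may be empty. A *selection* of $S$ is a random point $\xi\in S$, defined when $S\neq\emptyset$. Its *vector* is $p_x=\Pr(\xi=x)$. These vectors form a compact convex set. If $S$ is never empty, they are exactly the distributions dominating $Bel$ [1]. Let $p^*$ be the selection vector of least Euclidean norm, and put

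$$M_S(\lambda)=\min_{T\subseteq X}\big(\lambda|T|+\Pr(S\not\subseteq T)\big),\qquad\lambda>0 .$$

This function is nondecreasing and lies between $0$ and $\min(1,\lambda N)$. The following facts are essentially known [3, 12].

**Theorem 1** *For every selection vector $p$,*

$$\langle p^*,p\rangle\ge\|p^*\|_2^2,\qquad \sum_x\min(p_x,\lambda)\le M_S(\lambda)=\sum_x\min(p^*_x,\lambda).$$

*If $S$ is never empty, then*

$$AU(m)=\int_0^1M_S(\lambda)\,\frac{d\lambda}{\lambda}-1.\tag{1}$$

**Proof.** The first inequality is the optimality condition for $p^*$. The second holds because $\sum_x\min(p_x,\lambda)\le\lambda|T|+p(X\setminus T)\le\lambda|T|+\Pr(S\not\subseteq T)$ for all $T$.

By the first inequality, a selection with vector $p^*$ almost surely picks a point of $S$ minimizing $p^*_x$. For $T=\{x:p_x^*>\lambda\}$ it therefore lies outside $T$ exactly when $S\not\subseteq T$. This gives the equality. Finally, (1) follows from $\int_0^1\min(y,\lambda)\,d\lambda/\lambda=y-y\ln y$ for $y\in[0,1]$. ∎

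## 3 Indistinguishable Pairs.

A *weight system* $\mu$ assigns non-negative weights to the non-empty subsets of a finite set. Write $|\mu|$ for the total weight and $\mu[T]=\sum_{A\subseteq T}\mu(A)$. The *excess* of $\mu$ is

$$V(\mu)=\max_T\,(\mu[T]-|T|)\in[0,|\mu|].$$

Fix $K\ge1$. The *record* of $\mu$ consists of independent Poisson counts with means $\mu(A)/K$, one for each $A$.

An *$(s,g,h)$-pair* for $K$ consists of two finitely supported priors $\Pi_0,\Pi_1$ on the weight systems of an $s$-element set, with the following properties.

**(P1) Size.** Always $|\mu|\le Ks$, and $\mathbf E_0|\mu|=\mathbf E_1|\mu|\le s$.

**(P2) Separation.** $\mathbf E_1V-\mathbf E_0V\ge gs$, where $g>0$.

**(P3) Indistinguishability.** The laws of the record under the two priors are within $e^{-h}$ in total variation distance.

Note that $g\le1$. The first pair is a variant of the constructions used for the Shannon entropy.

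**Theorem 2** *For $h\ge2$ and $K=6\lceil h\rceil^3$ there is a $(333,g_0,h)$-pair, where $g_0=1/1200$.*

**Proof.** Let $D=\lceil h\rceil$. Let $\psi_0=1,\psi_1,\dots,\psi_D$ be the normalized divided-difference weights at the nodes $\lambda_i=i^3$, so that $\sum_i\psi_i\lambda_i^j=0$ for $0\le j<D$. For $i\ge1$, with products over $1\le l\le D$, $l\ne i$,

$$|\psi_i|=\prod\frac{l^3}{|l^3-i^3|}=\frac{2\,D!^2}{(D-i)!\,(D+i)!}\prod\frac{l^2+li}{l^2+li+i^2}\le2\left(\frac23\right)^{i-1}.$$

Hence the positive and negative parts of $\psi$ have a common total mass in $[1,7/2]$. Normalize them to obtain two laws of a number $\lambda$, used for $\Pi_1$ and $\Pi_0$ respectively. Give weight $\lambda$ to one singleton of a $333$-element set.

The common mean of $\lambda$ is at most $\sum_{i\ge1} i^3(2/3)^{i-1}=333$, which gives (P1). We have $V=(\lambda-1)_+$ and $\sum_i\psi_i(\lambda_i-1)_+=\psi_0=1$. So the gap is at least $2/7$, which gives (P2).

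The Poisson law with mean $y$ is the convolution series $\sum_jy^j(\delta_1-\delta_0)^{*j}/j!$. Here $y=\lambda/K\le1/6$, and the terms with $j<D$ cancel between the priors. The distance is thus at most $\frac12\sum_{j\ge D}3^{-j}\le e^{-h}$. ∎

The next construction will increase $h$ without increasing $K$.

**Theorem 3** *For every large integer $D$ there are a set $U$ with $|U|\le2^{4D^{14}}$, subsets $\Gamma(u)\subseteq U$ with $u\in\Gamma(u)$, and finitely supported laws $\nu_0,\nu_1$ on $[-1,1]^U$ such that:*

*(a) all mixed moments of order at most $D$ agree under $\nu_0$ and $\nu_1$;*

*(b) for $0\le B\le A$, the function*

$$\Phi(\theta)=\max_{T\subseteq U}\Big(\sum_{u:\,\Gamma(u)\subseteq T}(A+B\theta_u)-A|T|\Big)$$

*is at most $O(D^{-1/2})A|U|$ on the support of $\nu_0$, and at least $\big(B/5-O(D^{-1/2})A\big)|U|$ on the support of $\nu_1$. The implied constants are absolute.*

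**Proof.** Take a finite field $F$ of order $q\in[D^7,2D^7]$, and put $r=2D^2+1$ and $d=3rD$. I use the $q^d$ polynomials over $F$ of degree less than $d$. The graphs of two of them share fewer than $d$ points, as in the designs of [13].

Let $U=\{-1,1\}^{F\times F}$. For such a polynomial $f$, let

$$z_f(u)=q^{-1/2}\sum_{a\in F}u_{a,f(a)},$$

and let $u^f$ be $u$ with its signs reversed on the graph of $f$. Then

$$z_f(u^f)=-z_f(u),\qquad|z_f(u^{f'})-z_f(u)|\le2d/\sqrt q=O(D^{-1/2})\quad(f'\ne f).\tag{2}$$

Let $\Omega$ be the set of $u$ with $|z_f(u)|\le r/2$ for all $f$. Call $u$ *regular* if $|z_f(u)|\le r/2-1$ for all $f$. By (2), a regular $u$ and all the points $u^f$ belong to $\Omega$. By Hoeffding's inequality, the fraction of irregular points is at most $2q^de^{-(r/2-1)^2/2}\le e^{-D}$.

The function $\varphi(z)=\sin(r\arcsin(z/r))$ is an odd polynomial of degree $r$, namely a rescaled Chebyshev polynomial. On $[-r/2,r/2]$ it satisfies $|\varphi|\le1$ and $|\varphi'|\le2$. Define $\theta^f_u=\varphi(z_f(u))$ for $u\in\Omega$, and $\theta_u^f=0$ otherwise.

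For fixed $u$, the number $\theta^f_u$ is a polynomial of degree at most $r$ in the $q^2$ indicators of the events $f(a)=b$. As functions of $f$, the products of at most $D$ such numbers therefore span a space of dimension at most $(q^2+1)^{rD}<q^d$. Choose a non-zero function $\psi(f)$ orthogonal to this space, which includes the constants. Let $\nu_0$ and $\nu_1$ be the laws of $\theta^f$ when $f$ is drawn from the normalized negative and positive parts of $\psi$, respectively. This proves (a). Now put

$$\Gamma(u)=\{u\}\cup\{u^f:\psi(f)<0\}.$$

Suppose $\psi(f)<0$ and $\theta=\theta^f$. Given $T$, let $I$ be the union of the pairs $\{u,u^f\}$ with $\Gamma(u)\subseteq T$. Then $I\subseteq T$. Since $A+B\theta_u\ge0$, the expression being maximized is at most $B\sum_{u\in I}\theta_u$. By (2), each pair with a regular member contributes zero. Thus $\Phi(\theta)\le Be^{-D}|U|$.

Suppose $\psi(f)>0$ and $\theta=\theta^f$. If $u$ is regular and $u'\in\Gamma(u)$, then (2) gives $|\theta_{u'}-\theta_u|\le\Delta:=4d/\sqrt q$. For $y\in[0,1]$ let

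$$I_y=\{u\text{ regular}:\theta_u\ge y\},\qquad T_y=\{u:\theta_u\ge y-\Delta\}.$$

Then $\Gamma(u)\subseteq T_y$ for $u\in I_y$, so $\Phi(\theta)\ge B\sum_{u\in I_y}\theta_u-A|T_y\setminus I_y|$. Integration over $y$ gives

$$\Phi(\theta)\ge B\sum_{u\text{ regular}}(\theta_u)_+^2-A(\Delta+e^{-D})|U|.$$

As $D\to\infty$, $\varphi$ tends locally uniformly to the sine. For uniform $u$, the law of $z_f(u)$ does not depend on $f$ and tends to that of a standard normal variable $Z$. So the last sum divided by $|U|$ tends, uniformly in $f$, to $\mathbf E(\sin Z)_+^2=(1-e^{-2})/4>1/5$. ∎

I now substitute a pair into this construction. The operation resembles the composition of dual polynomials in approximation theory [16].

**Theorem 4** *There is an absolute constant $C_0$ with the following property. If $gh^{1/30}\ge C_0$ and $K\le50h^3$, then an $(s,g,h)$-pair for $K$ yields an $(s',g/25,h^{17/16})$-pair for $K$ with $s'\le se^h$.*

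**Proof.** Since $g\le1$, we may assume that $h$ is large. Apply Theorem 3 with $D=\lfloor h^{1/15}\rfloor$, and let $W=\lceil e^{h/4}\rceil$. Then $W|U|\le e^{h/2}$. With $v_i=\mathbf E_iV$, put

$$A=W(v_1+v_0)/2,\qquad B=W(v_1-v_0)/2,$$

so that $Wgs/2\le B\le A\le Ws$.

The new underlying set is a disjoint union. For each $u\in U$ it contains a block $Z_u$ of $\lceil A\rceil$ points and $W$ copies of the old set. Its size satisfies $|U|Ws\le s'\le2|U|Ws\le se^h$.

The new prior $\Pi'_i$ is defined as follows. Draw $\theta$ from $\nu_i$. Independently on each copy $(u,w)$, draw a system $\mu_{uw}$ from the mixture

$$\tfrac{1+\theta_u}2\,\Pi_1+\tfrac{1-\theta_u}2\,\Pi_0 .$$

For each non-empty subset $S$ of that copy, give weight $\mu_{uw}(S)$ to $S\cup\bigcup_{u'\in\Gamma(u)}Z_{u'}$. Call the resulting system $\mu'$. Property (P1) is inherited.

In computing $V(\mu')$, nothing is gained by taking only part of a block. Once the blocks are chosen, the copies can be optimized separately. Hence

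$$V(\mu')=\max_{T\subseteq U}\Big(\sum_{u:\,\Gamma(u)\subseteq T}V_u-\lceil A\rceil|T|\Big),\qquad V_u=\sum_wV(\mu_{uw}).$$

Given $\theta$, the variable $V_u$ has mean $A+B\theta_u$ and standard deviation at most $\sqrt WKs$. Therefore

$$\mathbf E|V(\mu')-\Phi(\theta)|\le|U|(\sqrt WKs+1)=O(h^{-1/30})\,|U|Ws .$$

By Theorem 3(b), the new gap is at least $\big(g/10-O(h^{-1/30})\big)|U|Ws$. This is at least $gs'/25$ if $C_0$ is large enough.

It remains to check (P3). Let $Q_0,Q_1$ be the old laws of the record, and put $\bar Q=(Q_1+Q_0)/2$ and $R=(Q_1-Q_0)/2$. Then $\|R\|_1\le e^{-h}$. Given $\theta$, the new record is equivalent to the tuple of old records, whose law is

$$\bigotimes_{u,w}(\bar Q+\theta_uR).$$

Expand this product and average over $\theta$. By Theorem 3(a), the terms with at most $D$ factors $R$ are the same under both priors. The distance is therefore at most

$$\sum_{j>D}\big(W|U|e^{-h}\big)^j\le e^{-Dh/2}\le\exp(-h^{17/16}).\qquad∎$$

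## 4 The Lower Bound.

**Theorem 5** *There are absolute constants $c,C>0$ such that, for all $N\ge C$ and $0<\varepsilon\le c$,*

$$n_{\rm test}(N,\varepsilon)\ \ge\ \frac{c\,N}{(\ln N)^{C\varepsilon^{1/107}}}\,.$$

**Proof.** Fix $h_*\ge25^{480}$ with $g_0h_*^{1/30}\ge C_0$. Let $j\ge0$ be any integer for which

$$h_0=(2\ln N)^{(16/17)^j}\ge h_* .$$

Start from Theorem 2 with $h=h_0$, so that $K\le50h_0^3$, and apply Theorem 4 $j$ times. This is allowed because each step multiplies $gh^{1/30}$ by $h^{1/480}/25\ge1$. The result is an $(s,g,2\ln N)$-pair with

$$g=g_025^{-j},\qquad \ln s=O\big((\ln N)^{16/17}\big).$$

The numbers $s$, $K$ and $1/g$ are all $N^{o(1)}$, uniformly in $j$.

Let $v_i=\mathbf E_iV$, let $\bar w$ be the common mean of $|\mu|$, and let $J=\lfloor N/(3s)\rfloor$. Then $N/4\le Js\le N/3$. Place in $X$, disjointly, $J$ copies of the underlying set and a block $Z$ of $\lceil Jv_0+gN/16\rceil\le N/3+1$ points.

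Under hypothesis $i$, draw independent systems $\mu_1,\dots,\mu_J$ from $\Pi_i$ on the copies, and adjoin $Z$ to every weighted set. The excess of the combined system is

$$\Big(\sum_lV(\mu_l)-|Z|\Big)_+.\tag{3}$$

Finally, give $X$ itself the fixed weight $N-J\bar w+gN/100$, and normalize all weights to obtain $m$.

By Chebyshev's inequality, with probability $1-O(K^2s/(g^2N))=1-o(1)$, both $\sum_l V(\mu_l)$ and $\sum_l|\mu_l|$ are within $gN/100$ of their means. On this event the total weight lies in $[N,(1+g/50)N]$.

* Under hypothesis $0$, the excess (3) vanishes. So $Bel(T)\le|T|/N$ for all $T$, and $AU(m)=\ln N$.
* Under hypothesis $1$, the excess (3) is at least $gN/8$. So some $T$ has
$$Bel(T)\ge\frac{|T|/N+g/8}{1+g/50}\ge\frac{|T|}N+\frac g{10}.$$
Pinsker's inequality then gives $AU(m)\le\ln N-g^2/50$.

The two laws of the full record are within $JN^{-2}\le1/N$ of each other. Listed in random order, the record is a Poisson number of independent observations from $m$. This number exceeds $N/(2K)$ with probability $1-o(1)$. A test using at most $N/(2K)$ observations would thus distinguish the two laws with advantage $1/3-o(1)$, which is impossible. Hence

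$$n_{\rm test}(N,\varepsilon_j)\ge\frac N{2K},\qquad\varepsilon_j=\frac{g_0^2}{50}\,625^{-j}.$$

Given $\varepsilon\le\varepsilon_0$, take the largest $j$ with $\varepsilon_j\ge\varepsilon$ and $h_0\ge h_*$. If $j+1$ violates the second condition, then $h_0<h_*^{17/16}$ and $K=O(1)$. If it violates the first, then, since $(17/16)^{107}>625$,

$$(16/17)^j\le625^{-j/107}=O(\varepsilon^{1/107}),$$

and so $K\le400(\ln N)^{O(\varepsilon^{1/107})}$. In both cases the theorem follows from $n_{\rm test}(N,\varepsilon)\ge n_{\rm test}(N,\varepsilon_j)$. ∎

**Corollary 6** *For every $\gamma>0$ there is $\varepsilon>0$ such that $n_{\rm est}(N,\varepsilon)\ge N/(\ln N)^\gamma$ for all large $N$. Moreover, $n_{\rm est}\big(N,(\ln\ln N)^{-107}\big)=\Omega(N)$.*

## 5 Sublinearity of the Estimation of $AU$.

I first record what the empirical assignment achieves.

**Theorem 7** *Let $\hat m$ be the empirical assignment of $n$ observations and $\hat M$ the corresponding function. For $0<\lambda\le1$,*

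$$\mathbf E|\hat M(\lambda)-M_S(\lambda)|\le3/\sqrt{n\lambda}.\tag{4}$$

*Consequently $\mathbf E|AU(\hat m)-AU(m)|\le7(N/n)^{1/3}$.*

**Proof.** We may assume $n\lambda\ge1$. Using a set $T$ that is optimal for $M_S(\lambda)$ gives $\mathbf E(\hat M-M_S)_+\le1/(2\sqrt n)$.

Next, select a point from each observation by a selection with vector $p^*$, and let $\hat p$ be the empirical distribution of these points. By Theorem 1, $\hat M\ge\sum_x\min(\hat p_x,\lambda)$. Consider the loss $\min(p_x^*,\lambda)-\mathbf E\min(\hat p_x,\lambda)$.

* If $p_x^*\ge\lambda/2$, the loss is at most $\sqrt{p^*_x/n}$.
* Otherwise it equals $\mathbf E(\hat p_x-\lambda)_+$, which is at most $\mathbf E(\hat p_x-p_x^*)^2/(2\lambda)\le p^*_x/(2n\lambda)$.

In both cases it is at most $p_x^*\sqrt{2/(n\lambda)}$. Thus $\mathbf E(M_S-\hat M)\le\sqrt{2/(n\lambda)}$, and (4) follows.

For the last claim, split (1) at $\lambda=N^{-2/3}n^{-1/3}$. Use $|\hat M-M_S|\le\lambda N$ below this point and (4) above it. ∎

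To go below $N$ observations, thresholds $\lambda$ of order $1/N$ need a different method. I begin with small focal elements. The exponentially small failure probability will be essential afterwards.

**Theorem 8** *For every $k\ge1$ and $a,\kappa,\delta>0$ there is $\beta>0$ with the following property. For all large $N$, one estimator using $\lfloor\kappa N\rfloor$ observations is within $\delta$ of $M_S(a/N)$ with probability at least $1-e^{-\beta N}$, for every possibly empty random set $S$ with $|S|\le k$.*

**Proof.** It suffices to obtain the error $3\delta$. Choose $t_*\ge4/\delta^2$ such that $b=at_*$ is an integer, and an integer $L\ge bk/\delta$. Write $m$ for the law of $S$.

*Step 1: the least-loaded rule.* Start with zero loads. For each non-empty observation, add one to the load of its least-loaded point, breaking ties by a fixed order. Let $\ell_i$ be the load vector after $i$ observations.

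Given the past, the next choice is a selection whose vector $p$ minimizes $\langle\ell_i,p\rangle$. By Theorem 1,

$$\langle\ell_i-ip^*,\,p-p^*\rangle\le0 .$$

Also, the increment $\ell_{i+1}-\ell_i-p^*$ has conditional mean square norm at most $1-2\langle p,p^*\rangle+\|p^*\|_2^2\le1$. It follows that $\mathbf E\|\ell_n-np^*\|_2^2\le n$.

If $n$ is Poisson with mean $t_*N$, this gives $\mathbf E\|\ell_n-t_*Np^*\|_1\le2N\sqrt{t_*}$. By Theorem 1 again,

$$\Big|\frac1{t_*N}\,\mathbf E\sum_x\min(\ell_{n,x},b)-M_S(a/N)\Big|\le\delta.\tag{5}$$

*Step 2: capping and retiring.* The loads $\min(\ell_{i,x},b)$ follow the *capped* rule, which adds one only if the least load in the observed set is below $b$. Modify this process once more. Right after a point has occurred in $L$ observations, *retire* it by raising its load to $b$. Let $G_n$ be the resulting total load.

Both operations are non-expansive in the $1$-norm on $\{0,\dots,b\}^X$. This is clear for retiring. For the capped rule it suffices to compare $\ell$ with $\ell+e_y$. If the rule does not choose $y$ for $\ell$, it acts identically on both vectors. If it does, it maps $\ell$ to $\ell+e_y$, and it moves $\ell+e_y$ by at most one.

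So deleting one operation from a sequence changes the final total load by at most $1$, or by at most $b$ for a retirement. This has two consequences.

* Changing one observation changes $G_n$ by at most $2+4kb$, since it alters the retirement of at most $2k$ points.
* The retirements, of which there are at most $kn/L$, change the total load by at most $bkn/L$.

Let observations arrive at rate $N$, and let $f(t)$ be the expected total load at time $t$, divided by $N$. By (5) and the second consequence,

$$|f(t_*)/t_*-M_S(a/N)|\le2\delta.\tag{6}$$

*Step 3: analyticity.* I claim that, for a constant $\Lambda$ depending only on $k,b,L$,

$$|f^{(j)}(t)|\le\Lambda^jj!\,t^{1-j}\qquad(j\ge1,\ t>0).\tag{7}$$

The loads and the occurrence counts, capped at $L$, form a finite Markov chain $\sigma_t$. Let $G$ be the total load of a state. For a function $H$ of the state, let $\Delta_AH$ be its increment when the set $A$ is processed. Then

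$$f^{(j)}(t)=N^{j-1}\sum_{A_1,\dots,A_j}m(A_1)\cdots m(A_j)\,\mathbf E\,\Delta_{A_j}\cdots\Delta_{A_1}G(\sigma_t).$$

Let $Y$ be the set of points not retired in $\sigma_t$. Put $Y_i=A_i\cap Y$ and $Q_i=Y_1\cup\dots\cup Y_i$. On states reachable from $\sigma_t$, processing $A_i$ reads and changes only the coordinates in $Y_i$. By induction, $\Delta_{A_i}\cdots\Delta_{A_1}G$ depends there only on the coordinates in $Q_i$. So the $j$-fold difference vanishes unless $A_i$ meets $Q_{i-1}$ for all $i\ge2$. It is always at most $2^{j-1}kb$ in absolute value.

Fix the sets $A_i$ and one of the at most $2^{kj}$ choices of the subsets $Y_i$. Write $w(Q)=N\Pr(S\cap Q\ne\emptyset)$. If no point of $Q_j$ is retired, at most $Lkj$ observations have met $Q_j$. Their number is Poisson with mean $tw(Q_j)$, so this has probability at most

$$e^{Lkj-tw(Q_j)/2}\le e^{Lkj}\prod_{i<j}e^{-tw(Q_i)/(2j)}.$$

Now sum over $(A_i,Y_i)$, with weight $Nm(A_i)$, in the order $i=j,\dots,2$. Each summation contributes at most

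$$2^kw(Q_{i-1})\,e^{-tw(Q_{i-1})/(2j)}\le2^kj/t .$$

The sum over $(A_1,Y_1)$, with weight $m(A_1)$, contributes at most $2^k$. Thus $|f^{(j)}(t)|\le kb\,(2^{k+1}e^{Lk})^j(j/t)^{j-1}$, and (7) follows from $j^j\le e^jj!$.

*Step 4: extrapolation.* Let $\mathcal C$ be the class of functions that are smooth on $(0,\infty)$, tend to $0$ at $0$, and satisfy (7). It does not depend on $N$ or $m$. Its members are real analytic, and it is compact under locally uniform convergence by the Arzelà-Ascoli theorem.

There are times $t_1,\dots,t_l\in(0,\kappa)$ and $\zeta>0$ such that two members of $\mathcal C$ that are within $2\zeta$ at these times are within $\delta t_*$ at $t_*$. Otherwise compactness would give two members that agree at all rationals in $(0,\kappa)$ but differ at $t_*$, contrary to analyticity.

The mean of $G_{\lfloor t_iN\rfloor}/N$ is $f(t_i)+O(N^{-1/2})$, because one observation changes the total load by at most $kb$. By Step 2 and the bounded differences inequality [11], all these $l$ statistics are within $\zeta$ of the values $f(t_i)$, except with probability $e^{-\beta N}$ for a suitable $\beta>0$.

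Choose any $\tilde f\in\mathcal C$ within $\zeta$ of the statistics, and output $\tilde f(t_*)/t_*$. If there is none, output $0$. By (6), the error is at most $3\delta$ outside the exceptional event. ∎

Large focal elements are handled by guessing a part of the optimal set $T$ from a short list.

**Theorem 9** *For all $a,\kappa,\delta>0$ and all large $N$, one estimator using at most $\kappa N$ observations is within $\delta$ of $M_S(a/N)$ with probability at least $1-\delta$, for every $m$.*

**Proof.** Let $\delta<1$ and $\lambda=a/N$. It suffices to use three batches of $\lfloor\kappa N\rfloor$ observations and obtain error $7\delta$ with probability $1-2\delta$.

For $C\subseteq X$, let $S_{C,k}=S\setminus C$ if $|S\setminus C|\le k$, and $S_{C,k}=\emptyset$ otherwise. Put

$$\Psi(C,k)=\lambda|C|+\Pr(|S\setminus C|>k)+M_{S_{C,k}}(\lambda).$$

Let $T$ be optimal for $M_S(\lambda)$. Then

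$$M_S(\lambda)\le\Psi(C,k)\le M_S(\lambda)+\lambda|C\setminus T|+\Pr(S\subseteq T,\ |S\setminus C|>k).\tag{8}$$

For the left inequality, adjoin $C$ to an optimal set for $S_{C,k}$. For the right one, try the set $T\setminus C$ for $S_{C,k}$.

Let $\beta(k)$ be the exponent from Theorem 8. Define

$$R=\lceil a/\delta^2\rceil,\quad\alpha_0=\kappa\delta^2,\quad k_r=\Big\lceil\frac R{\alpha_r\delta^2}\Big\rceil,\quad\alpha_{r+1}=\min(\alpha_r,\beta(k_r)),\quad n_r=\lfloor\alpha_rN\rfloor .$$

Let $S_1,S_2,\dots$ be the first batch, and write $S_I=\bigcup_{i\in I}S_i$ and $[n]=\{1,\dots,n\}$. From the second batch compute the empirical versions $\hat F_r(C)$ of

$$F_r(C)=\Pr(|S\setminus C|\le k_r).$$

By Hoeffding's inequality, these are within $\delta$ for all $r<R$ and all $C=S_I$ with $I\subseteq[n_0]$, except with probability $2R\,2^{n_0}e^{-2\delta^2\lfloor\kappa N\rfloor}=o(1)$.

*The list.* For each $r<R$ and each $J\subseteq[n_{r+1}]$, start with $C=S_J$. As long as some $I\subseteq[n_r]$ satisfies

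$$|S_I\setminus C|\le N/R\quad\text{and}\quad\hat F_r(C\cup S_I)\ge\hat F_r(C)+\delta,$$

replace $C$ by $C\cup S_I$. This stops after at most $1/\delta$ steps. Put the final pair $(C,k_r)$ on the list.

Level $r$ contributes at most $2^{\beta(k_r)N}$ pairs. The third batch is independent of the list. So, by Theorem 8 and a union bound, it estimates $M_{S_{C,k}}(\lambda)$ within $\delta$ for all listed pairs, with probability $1-o(1)$. Together with the $\hat F_r$, this gives every listed value of $\Psi$ within $2\delta$. Output the smallest estimate. In view of (8), it remains to find a listed pair with $\Psi\le M_S(\lambda)+5\delta$.

*A good pair.* Let $I_r=\{i\le n_r:S_i\subseteq T\}$ and $C_r=S_{I_r}$. Put $\pi_x=\Pr(x\in S\subseteq T)$. For a fresh observation $S$, averaging also over the first batch,

$$\mathbf E\big[|S\setminus C_r|\,\mathbf 1_{S\subseteq T}\big]=\sum_x\pi_x(1-\pi_x)^{n_r}\le\frac N{n_r+1}\le\frac1{\alpha_r}.$$

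Apply Markov's inequality twice. With probability at least $1-\delta$, the first batch is such that

$$\Pr(S\subseteq T,\ |S\setminus C_r|>k_r)\le\delta\quad\text{for all }r<R.\tag{9}$$

Since $C_0\supseteq\dots\supseteq C_R$, some $r<R$ has $|C_r\setminus C_{r+1}|\le N/R$. Let $C$ be the set produced from this $r$ and $J=I_{r+1}$. It started inside $T$ and gained at most $N/(R\delta)$ points, so $\lambda|C\setminus T|\le\delta$.

We also have $|C_r\setminus C|\le N/R$. The stopping rule, applied to $I=I_r$, therefore gives $F_r(C\cup C_r)\le F_r(C)+3\delta$. If $S\subseteq T$ and $|S\setminus C|>k_r$, then either the event in (9) occurs or

$$|S\setminus(C\cup C_r)|\le k_r<|S\setminus C|.$$

Thus $\Pr(S\subseteq T,\ |S\setminus C|>k_r)\le4\delta$, and (8) completes the proof. ∎

**Theorem 10** *For every fixed $\varepsilon>0$, $\;n_{\rm est}(N,\varepsilon)=o(N)$.*

**Proof.** Fix $\kappa>0$ and take $n=\lfloor\kappa N\rfloor$ observations. Split the integral (1) at $a_0/N$ and $a_1/N$, where $a_0=\varepsilon/4$.

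The first part lies in $[0,\varepsilon/4]$ and is discarded.

In the last part replace $M_S$ by $\hat M$. By (4), the expected error is at most $6\sqrt{N/(na_1)}$. For a large enough constant $a_1$, the error is at most $\varepsilon/4$ with probability at least $5/6$.

The middle part is the integral of a monotone $[0,1]$-valued function of $\ln\lambda$ over an interval of fixed length. It is within $\varepsilon/4$ of a Riemann sum over finitely many thresholds $a/N$, where the numbers $a$ do not depend on $N$ or $m$. Theorem 9, applied to the same observations with a small enough $\delta$, estimates this sum within $\varepsilon/4$ with probability at least $5/6$.

Hence $n_{\rm est}(N,\varepsilon)\le\kappa N$ for all large $N$, and $\kappa$ was arbitrary. ∎

## 6 Conclusion

The measure $AU$ can be estimated from a vanishing number of observations per element of the frame. The saving, however, is smaller than any given power of $\ln N$ once the accuracy is a small enough constant. At accuracy $(\ln\ln N)^{-107}$, Corollary 6 and Theorem 7 determine the number of observations as $N$, up to powers of $\ln\ln N$. There the empirical assignment is nearly optimal for $AU$, although it is far from optimal for the Shannon entropy.

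I have not determined the exact order of $n_{\rm est}(N,\varepsilon)$ for fixed $\varepsilon$. In particular, I do not know whether some positive power of $\ln N$, depending on $\varepsilon$, can always be saved. The constants in Theorem 5 are not optimized, and the estimator of Theorem 10 is not computationally efficient.

## References

[1] A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38:325–339, 1967.

[2] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *Proceedings of STOC*, 2002.

[3] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

[4] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.

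[5] D. Harmanec. Toward a characterization of uncertainty measure for the Dempster-Shafer theory. In *Proceedings of UAI*, 1995. arXiv:1302.4955.

[6] D. Harmanec and G. J. Klir. Measuring total uncertainty in Dempster-Shafer theory: A novel approach. *International Journal of General Systems*, 22:405–419, 1994.

[7] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61:2835–2885, 2015.

[8] B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online $b$-matching. *Theoretical Computer Science*, 233:319–325, 2000.

[9] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *Proceedings of SODA*, 2020. arXiv:1907.05725.

[10] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

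[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[12] A. Meyerowitz, F. Richman, and E. Walker. Calculating maximum-entropy probability densities for belief functions. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2:377–389, 1994.

[13] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49:149–167, 1994.

[14] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54:4750–4755, 2008.

[15] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*, 18:939–945, 1978.

[16] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42:2329–2374, 2013.

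[17] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proceedings of STOC*, 2011.

[18] T.-A. Vu, S. Destercke, and F. Pichon. Upper entropy for 2-monotone lower probabilities. arXiv:2603.23558, 2026.

[19] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.
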